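# Approximation schemes for finite-budget sample allocation among independent constrained actions

Claude

*Autonomous unpublished manuscript*

**Abstract** Choosing the best feasible action from simulation output is a basic step of constrained reinforcement learning. The allocation rule of Liu and Jia addresses a Bonferroni bound on the probability of correct selection (PCS) as the budget tends to infinity. We treat the exact PCS at every finite budget, for independent actions at one state. When the output laws are known, we compute a static integer allocation whose error probability is within a factor $1+\varepsilon$ of the smallest static one. When the parameters are unknown and have independent priors without ties, we compute a sequential rule whose Bayesian PCS is within $\varepsilon$ of the best over all sequential rules. It needs no extra budget in the Gaussian and Dirichlet models of fixed dimension specified below, and a factor $1+\varepsilon$ in any model with finite sufficient statistics. For fixed $\varepsilon$, both schemes take polynomial time once the required integrals are supplied. The constants of the sequential scheme are far too large for practical use.

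**Keywords** constrained reinforcement learning, optimal computing budget allocation, probability of correct selection, Bayesian sequential sampling, approximation scheme

## 1 Introduction

In a constrained Markov decision process [2], the return and the feasibility of an action may both be accessible only through simulation. Liu and Jia [1] divide the simulation budget at a state by optimal computing budget allocation (OCBA) [3]. Their main result, Theorem 1 of [1], gives sampling ratios for one constraint and Gaussian estimates. Its derivation replaces the PCS by a lower bound, lets the budget tend to infinity, and assumes that the best action receives far more samples than the others. It compares only allocations fixed in advance.

Earlier work falls into three groups. The first is asymptotic. Lee et al. [5] derived a constrained OCBA rule. Building on Glynn and Juneja [4], Hunter and Pasupathy [6] and Pasupathy et al. [7] studied constrained allocations with the best error exponent. Optimal posterior exponents have since been studied for linear feasible arms [8] and tabular policies [9], while Goldberger [10] showed that adaptive rules cannot in general match the static oracle's frequentist exponent on every instance. An optimal exponent need not give a good PCS at a given budget, as Section 4 shows.

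The second group formulates Bayesian selection as a dynamic program [11, 12]. Its state space is exponential in the number of actions, so myopic rules or value approximations are used.

The third group gives approximation guarantees for related objectives. Guha and Munagala [13] obtained a constant factor for the expected value of the selected alternative. Approximation schemes are known for stochastic knapsack and probing problems [14–17]. There an item is not revisited, whereas a selection rule may leave an action and return to it many times.

To our knowledge, no approximation scheme was known for the exact PCS, static or sequential, even without constraints. Our contributions are the following.

- For known, independent output laws, Theorem 1 minimizes the exact static error probability within a factor $1+\varepsilon$ at every budget. The laws are arbitrary, and the return and costs of an action may be correlated.
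- For independent priors without ties and with finite sufficient statistics, Theorem 2 comes within $\varepsilon$ of the optimal sequential PCS using $(1+\varepsilon)N$ samples in place of $N$. Theorem 3 removes the extra samples for Gaussian and Dirichlet models.
- We give instances where our PCS tends to one, while that of the rule of [1], of the rate-optimal allocation, or of every static allocation tends to zero.

Several ingredients are borrowed. Enumerating linearizations is standard in concave minimization [18]. Grouping decisions into batches of small total probability comes from [14–16], and decoupling actions by prices from [13, 19]. Our types are rounded nested distributions [20], and Theorem 3 uses the idea of sample amplification [21]. The main new step summarizes arbitrarily many partly sampled actions by a bounded number of optimal stopping values.

Section 2 states the problems, Section 3 gives the algorithms and proofs, Section 4 analyzes two examples, and Section 5 concludes.

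## 2 Preliminaries

### 2.1 Constrained action selection

Fix a state with $k$ actions. A sample of action $i$ consists of a return and $m\ge0$ costs. Given a parameter $\vartheta_i$, its samples are i.i.d. with means $Q_i$ and $Q_{H,i}\in\mathbb R^m$. Different actions are independent. For thresholds $\eta\in\mathbb R^m$, define the score

$$
X_i=\begin{cases}\exp(Q_i),&Q_{H,i}\le\eta,\\ -\max_j\,(Q_{H,i,j}-\eta_j),&\text{otherwise.}\end{cases}\tag{1}
$$

The largest score identifies the best feasible action, or the least infeasible action if none is feasible. These are the two targets used in [1].

### 2.2 Optimal computing budget allocation

**The static problem.** We are given an action $b$ and the laws of random scores $Y_i(n)$, $1\le n\le N$, independent across $i$. Over positive integers with $\sum_iN_i=N$, we minimize

$$
\mathrm{PICS}(N_1,\dots,N_k)=\Pr\Big\{\max_{i\ne b}Y_i(N_i)\ge Y_b(N_b)\Big\}.\tag{2}
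$$

In [1], $b$ is the observed best action. The score $Y_i(n)$ is (1) applied to a Gaussian vector centered at the estimates, with variances proportional to $1/n$. Then (2) is one minus the exact PCS.

**The sequential problem.** The $\vartheta_i$ have independent priors under which each $X_i$ is atomless. A policy takes at most $N$ samples adaptively and selects an action. Let $\mathrm{PCS}^*(N)$ be the supremum, over all policies, of the probability of selecting the largest score.

A model is *finite* if, for each $n\le N$, the first $n$ samples of each action have a recursively updated sufficient statistic with finitely many values. We call it the *belief* $s$ and call $n$ its *age*. Beliefs form independent Markov chains. Given the data of any policy, the parameters are independent with laws determined by the current beliefs, so policies need only observe beliefs.

The input consists of the transition tables and the probabilities $\Pr\{X_i>x_l\mid s\}$ at the thresholds (6). We take these entries to be rational. Rounding the transitions and the probabilities at age $N$ to polynomially many digits changes the joint law negligibly in total variation (TV).

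## 3 Methodology

### 3.1 Sampling efficient static allocation

Fix $N_b$, and let $y(t)$, $0<t<1$, be the quantile function of $Y_b(N_b)$. Put

$$
\Lambda_i(t;n)=-\ln\Pr\{Y_i(n)<y(t)\},\qquad \Lambda(t)=\sum_{i\ne b}\Lambda_i(t;N_i).
$$

For any $\psi:(0,1)\to[0,1]$, concavity of $1-e^{-\Lambda}$ gives

$$
\mathrm{PICS}=\int_0^1(1-e^{-\Lambda})\le S_\psi:=\int_0^1(1-\psi+\psi\ln\psi)+\sum_{i\ne b}\int_0^1\psi\,\Lambda_i(\cdot\,;N_i),\tag{3}
$$

where $0\cdot\infty=0$. The right side is separable, so the knapsack recursion minimizes it in $O(kN^2)$ operations.

**Theorem 1.** For $0<\varepsilon<1$ and every $N\ge k$, an allocation with $\mathrm{PICS}\le(1+\varepsilon)\min\mathrm{PICS}$ can be found in $(2/\varepsilon)^{O(1/\sqrt\varepsilon)}kN^3\log(2k)$ operations. A one-dimensional integral formed from the given laws counts as one operation.

*Proof.* Enumerate $N_b$, and let $P$ be the optimal error for this value. The union bound on (2) is separable and lies between $\mathrm{PICS}$ and $k\,\mathrm{PICS}$. Minimizing it either finds error zero or gives $O(\log 2k)$ numbers, one of which satisfies $P\le\hat P\le2P$.

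Let $\psi^*=e^{-\Lambda}$ at an optimal allocation. This function is nondecreasing, and $\int(1-\psi^*)=P$. At that allocation, $S_\psi-P$ is the integral of

$$
\gamma=\psi\ln(\psi/\psi^*)-\psi+\psi^*.\tag{4}
$$

We have

$$
\gamma\le\min\{1,\,2(\sqrt{\psi^*}-\sqrt\psi)^2\}\ \text{ if }\psi\le\psi^*,\qquad
\gamma\le(1-\psi^*)^2\ \text{ if }\psi=1,\ \psi^*\ge\tfrac12.\tag{5}
$$

For the first bound, write $\sqrt{\psi/\psi^*}=1-u$ and use $\ln(1-u)\le-u-u^2/2$. For the second, use $-\ln(1-u)\le u+u^2$ on $[0,1/2]$.

Let $K=\lceil\sqrt{20/\varepsilon}\rceil$ and $x=1-\sqrt{\psi^*}\le1-\psi^*$. Set $\psi=1$ where $x\le K^{-2}$. For $2\le j\le K$, set $\psi=(1-j^2/K^2)^2$ where $(j-1)^2<K^2x\le j^2$. In the latter case $0\le\sqrt{\psi^*}-\sqrt\psi\le3\sqrt x/K$. Hence (5) gives $\int\gamma\le18P/K^2$.

The function $\psi$ has fewer than $K$ jumps. By monotonicity they lie in $[0,K^2P]$. Move each jump right to a multiple of $\hat P/K^3$. This changes $\psi$ on a set of measure at most $2P/K^2$, and $\psi\le\psi^*$ there. Thus $\int\gamma\le20P/K^2\le\varepsilon P$.

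For each $\hat P$ there are at most $(K^5+1)^K$ such step functions. By (3), the smallest $S_\psi$ over these functions and all allocations yields the required allocation. ∎

**Algorithm 1** Static allocation.

1. Enumerate $N_b$, $\hat P$ and the step functions above.
2. Minimize each $S_\psi$ by the knapsack recursion.
3. Return the allocation with the smallest value found.

### 3.2 Sampling efficient sequential allocation

Consider a finite model. Let $\delta\le1/10$ be a small absolute multiple of $\varepsilon$, with $1/\delta$ an integer. In the rest of Section 3, $O(\cdot)$ hides only absolute constants. Set

$$
C=\lceil\ln(1/\delta)\rceil,\quad L=C/\delta,\quad \alpha=\frac{\delta^2}{2CL^2},\quad J=\frac{LC}{\delta^3},\quad \lambda=\frac{C}{\delta^2N}.
$$

For a scale $\omega\in(0,1/4]$, set

$$
M=\Big\lceil\frac{C/\alpha+1/\omega}{\delta}\Big\rceil,\quad T=\frac M\delta+M,\quad h=\frac{\delta}{M+T},\quad R=M+T+1+\frac{M+1}{h}.
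$$

A small number $\kappa=\kappa(\delta,\omega)$ is fixed in (10). Put

$$
\omega'=\delta^2\kappa/M,\qquad a=\lceil\omega N\rceil,\qquad a'=\lceil\omega'N\rceil,\qquad B=\lceil\delta N/M\rceil.
$$

The algorithm tries the scales $\omega_0,\dots,\omega_{J-1}$, where $\omega_0=1/4$ and $\omega_{j+1}=\omega_j'$. Assume for now that $N\ge N_0:=1/\omega_J$, a constant depending only on $\delta$. Then $a'\le2\omega'N\le\kappa N$, $a-a'\ge\omega N/2$, $MB\le2\delta N$ and $hN\ge1$.

**Levels.** Choose thresholds with

$$
\Pr\{\max_iX_i\le x_l\}=e^{-C+(l-1)\delta},\qquad 1\le l\le L.\tag{6}
$$

The level $\ell_i$ is the number of thresholds below $X_i$. Write $q_l(s)=\Pr\{\ell_i\ge l\mid s\}$ and $q=q_1$. A selection *wins* if its level is positive and exceeds every other level. Given the beliefs, action $i$ wins with probability

$$
\sum_{l=1}^L\Pr\{\ell_i=l\mid s_i\}\prod_{j\ne i}(1-q_l(s_j)).\tag{7}
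$$

**The reduced system.** Along the belief chain of an action, let $\rho$ be the first age at which $q>\alpha$ or the age equals $a$. On ages in $[a',a]$, define $F$ backward. Put $F(s)=q(s)$ if $q(s)>\alpha$ or the age is $a$. Otherwise put

$$
F(s)=\max\{0,\ \mathbb E[F(s')\mid s]-\lambda\},\tag{8}
$$

where $s'$ is the next belief.

The action becomes *frozen* at the first age $\phi\in[a',\rho)$ with $F=0$. If there is no such age, then $\phi=\infty$ and the action is *promoted* at age $\rho$. Both statuses are permanent and are recorded in the belief. Before either occurs, let $g(s)$ be the probability of eventual promotion under continued sampling. Afterward set $g=0$. An action with neither status is *resting* if its age is below $a'$ and $g\le\kappa$.

The reduced system starts with an *opening*, which samples each action until it is resting, frozen or promoted. Two operations are then allowed.

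- A *move* samples a resting action once, and continues until it is again resting, frozen or promoted.
- A *block* samples a promoted action $B$ times. Beliefs stay fixed beyond age $N$.

Block samples and the first sample of each move are called *paid*. All others are called *auxiliary*. Both kinds count toward the final budget.

A *configuration* $c=(s_i)$ lists the beliefs. For a function $U$ of beliefs, write $U(c)=\sum_iU(s_i)$.

**Types.** Partition each probability simplex into finitely many grid cells of TV diameter at most $h$. The $0$-type of a belief is the cell of its level law. Its $t$-type consists of its $0$-type and the cell of the law of its $(t-1)$-type after one block. A promoted action that has received $t$ blocks is labeled by its $(T-t)$-type.

Let $\mathcal T$ be the set of all $T$-types. Let $f_\tau(s)$ be the probability that a move from $s$ ends in promotion with type $\tau$, and put $f=\sum_\tau f_\tau$. Over a move,

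$$
\mathbb E[g(s')\mid s]=g(s)-f(s).\tag{9}
$$

**Records and statistics.** We define indexed families $\mathcal U_0,\dots,\mathcal U_R$ of functions that vanish on frozen and promoted beliefs. Let $u_l(s)$ be the probability, given $s$, that $\ell_i\ge l$ and continued sampling leads to promotion. Put $\mathcal U_0=\{u_1,\dots,u_L\}$ and

$$
e_r=7^{-r}\frac{\delta}{R|\mathcal T|}.
$$

For $r\ge1$, the *record* of a sequence of moves ending in configuration $c'$ is

$$
\xi=\Big(\frac{\text{number of moves}}N,\ \Big(\sum_{\text{moves}}f_\tau\Big)_{\tau\in\mathcal T},\ (U(c'))_{U\in\mathcal U_{r-1}}\Big)\in\mathbb R^{D_r}.
$$

Its first coordinate is $\xi_0$. A record is the sum of the records of the individual actions.

Let $\mathcal K_r(s)$ be the polytope of expected records of randomized stopping rules for moving one action from $s$. It is $\{0\}$ if the action is frozen or promoted. Put $\mathcal K_r(c)=\sum_i\mathcal K_r(s_i)$. For prices in $\mathcal P_r=\{p:\|p\|_1\le1,\ p_0\le0\}$, define

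$$
U_p(s)=\max_{y\in\mathcal K_r(s)}p\cdot y .
$$

A *grid price* is a point of $\mathcal P_r$ whose coordinates are multiples of $1/\lceil2MD_r/e_r\rceil$. The family $\mathcal U_r$ consists of $\mathcal U_0$ and the functions $U_p$ for all grid prices.

The sizes of all these index sets depend only on $\delta$ and $\omega$. We can therefore fix $\kappa>0$ with

$$
\kappa\le\min\{h,e_R\},\qquad \sum_{r=1}^R(D_r+|\mathcal U_r|)\frac{\kappa M}{e_r^2}\le\delta.\tag{10}
$$

Records are compared by

$$
\Delta(y,z)=\max_{p\in\mathcal P_r}p\cdot(z-y)=\max\Big\{(y_0-z_0)_+,\ \max_{j\ge1}|y_j-z_j|\Big\}.
$$

**Plans.** Number the promoted actions in order of promotion. There are three kinds of command.

1. *Run an epoch with target $z$.* When $r$ of the $R$ epochs remain, $z\in e_r\mathbb Z^{D_r}$ and $\|z\|_\infty\le M$. Minimize $\Delta(y,z)$ over $y\in\mathcal K_r(c)$, and run the corresponding stopping rules independently. The resulting *signal* is "none", the type of the single promoted action, or "several".
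2. *Run a block* on one of the first $M$ promoted actions. The signal is its new type.
3. *Select* one of the first $M$ promoted actions.

A *plan* maps past signals to the next command, using at most $R$ epochs and $T$ blocks. The number of plans is bounded in terms of $\delta$. If a command is impossible, or the next sample would exceed $(1+\varepsilon)N$, we stop and select arbitrarily.

**Algorithm 2** Sequential allocation.

1. If $N<N_0$, maximize the winning probability by exhaustive dynamic programming.
2. Otherwise define a procedure for each scale $\omega_j$: perform the opening, estimate every plan's winning probability from the current beliefs, and execute the best plan.
3. Estimate the winning probabilities of these $J$ procedures from the prior, and execute the best procedure.

The estimates use Monte Carlo runs of the input tables. They consume no samples of the real actions.

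### 3.3 Performance analysis

We first restrict an optimal policy to the reduced system, then divide its moves into epochs, and finally imitate those epochs by a plan.

By (6), the initial beliefs satisfy $\sum_iq(s_i)\le C$. Put $x_{L+1}=\infty$. Conditional on $\max_iX_i\le x_{l+1}$, the events $\{\ell_i=l\}$ are independent and their probabilities sum to at most $\delta$. Hence no action wins with probability at most

$$
e^{-C}+\frac{\delta^2}{2}\sum_{j\ge0}e^{-j\delta}\le2\delta.\tag{11}
$$

A winning selection is correct, so it suffices to study winning probabilities. We also use

$$
e^{-\sum_jt_j}-\alpha\le\prod_j(1-t_j)\le e^{-\sum_jt_j}\qquad(0\le t_j\le\alpha),\tag{12}
$$

which follows from $-t-t^2\le\ln(1-t)\le-t$.

**Lemma 1.** Let $0\le W\le\bar w$, and suppose $\mathbb E[W(s')\mid s]\le W(s)+\beta$ for every allowed transition, where $\beta\ge0$. If a policy makes at most $n$ transitions from $c$, then

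$$
\mathbb E\sum_{\text{transitions}}\operatorname{Var}(W(s')\mid s)\le2\bar w\,(W(c)+\beta n).
$$

*Proof.* The function $H(x)=2\bar wx-x^2$ is increasing and $2\bar w$-Lipschitz on $[0,\bar w]$. Therefore

$$
\operatorname{Var}(W(s')\mid s)=H(\mathbb E[W(s')\mid s])-\mathbb E[H(W(s'))\mid s]\le H(W(s))+2\bar w\beta-\mathbb E[H(W(s'))\mid s].
$$

Sum over the transitions and use $0\le H(x)\le2\bar wx$. ∎

**Lemma 2.** There are numbers $\bar v_l$ such that, under every policy of the reduced system, the following hold with probability $1-O(\delta)$.

1. At most $M$ actions are promoted, $g(c)\le M$ throughout, and the sum of $f$ over all moves is at most $M$.
2. There are at most $\delta N$ auxiliary samples.
3. At the end, $\big|\sum_{i\text{ unpromoted}}q_l(s_i)-u_l(c)-\bar v_l\big|\le\delta$ for every $l$.

*Proof.* Between ages $a'$ and $\rho\wedge\phi$, the process $F-\lambda\cdot\text{age}$ is a martingale. Also $F\ge0$, the final value of $F$ is at most $q$, and $q$ is a martingale. Thus

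$$
\sum_i\mathbb E(\rho_i\wedge\phi_i-a')_+\le C/\lambda=\delta^2N.\tag{13}
$$

Suppose every action is sampled until it is frozen or promoted. By the maximal inequality, the expected number promoted through $q>\alpha$ is at most $C/\alpha$. By (13), the expected number promoted at age $a$ is at most $\delta^2N/(a-a')\le1/\omega$. The total is at most $\delta M$. Markov's inequality, (9) and the maximal inequality give part 1.

An auxiliary sample at an age below $a'$ requires $g>\kappa$. The expected number of actions for which this ever happens is at most $\delta M/\kappa$. With (13), the expected number of auxiliary samples is at most $\delta^2N+a'\delta M/\kappa=O(\delta^2N)$. This gives part 2.

Let $v_l(s)$ be the conditional probability that $\ell_i\ge l$ and the action is, or under continued sampling will be, frozen. It is a martingale with values in $[0,\alpha]$. It vanishes after promotion, and $q_l=u_l+v_l$ otherwise. Let $\bar v_l\le C$ be its sum over the initial beliefs. By Lemma 1, the final $v_l(c)$ has variance at most $2\alpha C=\delta^2/L^2$. Chebyshev's inequality and a union bound give part 3. ∎

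Below, a policy may *give up*, which counts as a loss.

**Lemma 3.** For some scale $\omega_j$, a deterministic policy $\pi_1$ of the reduced system wins with probability at least $\mathrm{PCS}^*(N)-O(\delta)$. It makes at most $N$ moves and $T$ blocks, and uses at most $N+MB$ paid samples.

*Proof.* Let $\pi^*$ maximize the winning probability with budget $N$. The $J$ age intervals $[a',a)$ are disjoint. Choose a scale for which $\pi^*$ takes at most $N/J$ samples at these ages in expectation.

Let $\tilde\pi$ follow $\pi^*$, except that after an action freezes, its later beliefs are simulated from the transition table. Both policies see belief paths $s_i(\cdot)$ with the same law. Let $n_i$ be the final ages and $I=\{i:\phi_i\le n_i\}$. The winning probability (7) is evaluated at $s_i(n_i)$ for $\pi^*$ and at $s_i(n_i\wedge\phi_i)$ for $\tilde\pi$.

At freezing, $F=0$. Until age $\rho$, each further sample raises its conditional mean by at most $\lambda$. Hence

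$$
\mathbb E\sum_{i\in I}q(s_i(\rho_i))\mathbf 1\{\rho_i\le n_i\}\le\lambda N/J=\delta/L.\tag{14}
$$

Since $q$ is a martingale, selections from $I$ contribute at most $\alpha+\delta/L$ to the winning probability of $\pi^*$.

For selections outside $I$, (7) and (12) show that $\tilde\pi$ loses at most $\alpha+\sum_l|\Gamma_l|$, where

$$
\Gamma_l=\sum_{i\in I}\big[q_l(s_i(\phi_i))-q_l(s_i(n_i))\mathbf 1\{n_i<\rho_i\}\big].
$$

The process $q_l\mathbf 1\{\text{age}<\rho\}$ is a supermartingale in $[0,\alpha]$, and $\Gamma_l$ is its total decrease after freezing. The predictable part of this decrease is nonnegative and has mean at most $\delta/L$ by (14). The martingale part has variance at most $2\alpha C=\delta^2/L^2$ by Lemma 1. Thus $\mathbb E|\Gamma_l|\le2\delta/L$, and the total loss is $O(\delta)$.

Now let $\pi_1$ serve the real sample requests of $\tilde\pi$ from stored samples, making a move or block whenever the store of the requested action is empty. It gives up if more than $M$ actions are promoted, which has probability $O(\delta)$. Each promoted action leaves fewer than $B$ block samples unread. This gives at most $N+MB$ paid samples and $N/B+M\le T$ blocks. Fix the best random seed and apply (11). ∎

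The next lemma shows that independent stopping rules can reproduce the aggregate effect of any adaptive sequence of moves, even from a different configuration.

**Lemma 4.** Let $1\le r\le R$ and $g(c),g(\tilde c)\le M$.

(a) For any policy making at most $N$ moves from $c$, its record satisfies

$$
p\cdot\xi\le U_p(c)+e_r\quad\text{for all grid prices }p,\tag{15}
$$

except with probability at most $25|\mathcal U_r|\kappa M/e_r^2$.

(b) Suppose $\xi$ satisfies (15), $\|\xi\|_\infty\le M$, and $|U(c)-U(\tilde c)|\le e_r$ for all $U\in\mathcal U_r$. Then some $y\in\mathcal K_r(\tilde c)$ has $\Delta(y,\xi)\le3e_r$.

(c) Run independent stopping rules from $\tilde c$ with expected record $y$, where $y_0\le1$. Except with probability at most $D_r\kappa M/e_r^2$, the first coordinate and all $\mathcal U_{r-1}$ coordinates of the record are within $e_r$ of their means.

*Proof.* We first show by induction that $|U|\le g$ for every statistic. This holds on $\mathcal U_0$. By (9) and induction, every coordinate of $y\in\mathcal K_r(s)$ other than $y_0$ has absolute value at most $g(s)$. Since $p_0y_0\le0$, we get $U_p\le g$. Stopping immediately gives $U_p\ge-g$.

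(a) At a resting belief, the Bellman equation is

$$
U_p(s)=\max\Big\{\sum_{U\in\mathcal U_{r-1}}p_UU(s),\ \ \frac{p_0}N+\sum_\tau p_\tau f_\tau(s)+\mathbb E[U_p(s')\mid s]\Big\}.
$$

Summing along the moves gives $p\cdot\xi\le U_p(c)+S$, where $S$ is the sum of the martingale differences $U_p(s')-\mathbb E[U_p(s')\mid s]$.

The function $W=U_p+g$ lies in $[0,2\kappa]$. By (9) and the Bellman equation, $\mathbb E[W(s')\mid s]\le W(s)+1/N$. Applying Lemma 1 to $W$ and to $g$ gives

$$
\mathbb ES^2\le\big(\sqrt{4\kappa(2M+1)}+\sqrt{2\kappa M}\big)^2\le25\kappa M.
$$

Chebyshev's inequality and a union bound prove (a).

(b) Given $p\in\mathcal P_r$, round $p_0$ down and the other coordinates toward zero. The norm of the result $p'$ is a multiple of the mesh and is less than one plus the mesh. So $p'$ is a grid price, and $\|p-p'\|_1\le e_r/(2M)$. Since $(p_0'-p_0)y_0\le0$, we have $U_{p'}(\tilde c)\le U_p(\tilde c)+e_r/2$. Therefore

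$$
p\cdot\xi\le p'\cdot\xi+\tfrac12e_r\le U_{p'}(\tilde c)+\tfrac52e_r\le\max_{y\in\mathcal K_r(\tilde c)}p\cdot y+3e_r.
$$

The minimax theorem on $\mathcal P_r\times\mathcal K_r(\tilde c)$ proves (b).

(c) An action makes at most $a'\le\kappa N$ moves, so the first coordinate has variance at most $\kappa y_0$. Since $U^2\le\kappa g$, each statistic has variance at most $\kappa g(\tilde c)$. Apply Chebyshev's inequality. ∎

**Lemma 5.** At the scale of Lemma 3, some policy $\pi_2$ wins with probability at least $\mathrm{PCS}^*(N)-O(\delta)$ and gives up with probability $O(\delta)$. It uses at most $T$ blocks and groups its moves into at most $R$ epochs of the following form.

- An epoch has a random *draft*: a sequence of at most $2hN$ moves without promotion, over which $f$ sums to at most $2h$.
- Given the past and the draft, the drafted moves *fire* independently, with type $\tau$ with probability $f_\tau$.
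- If none fires, the draft is what actually happens. If one fires, the final configuration differs from that of the draft only in the fired action, which is promoted with that type. If several fire, $\pi_2$ gives up.

The drafts and blocks together contain at most $(1+O(\delta))N$ paid samples.

*Proof.* Run $\pi_1$ with a store of move outcomes that it has not yet read. When it requests an unstored move, start an epoch and continue with a copy of $\pi_1$.

Serve the copy from the store when possible. Otherwise make the requested move. If that move promotes the action, say that it fires, and give the copy a fictitious outcome drawn conditionally on no promotion. Serve the copy's later moves of that action fictitiously in the same way, with independent fictitious firings. The new outcomes given to the copy form the draft. Each is independent of its own firing variable, which gives the stated conditional law.

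End the epoch when the copy requests a block or stops, when the draft has at least $hN$ moves, or when its sum of $f$ reaches $h$. Since $f\le\kappa\le h$, the draft has the stated size.

If nothing fired, advance $\pi_1$ to the position of the copy. If one move fired, advance $\pi_1$ to that move, give it the true outcome, and keep all unread true outcomes in the store. Thus $\pi_1$ reads only true outcomes, in their correct order. Its selection is unchanged unless $\pi_2$ gives up.

On the event of Lemma 2, at most $M$ epochs contain a firing. Of the others, at most $T+1$ end at a block or the final selection, at most $1/h$ end by length, and at most $M/h$ end by their sum of $f$. So $R$ epochs suffice with probability $1-O(\delta)$, and $\pi_2$ gives up if more are needed. Several firings occur in some epoch with probability at most $2Rh^2=O(\delta)$.

Only epochs with a firing contain drafted moves that $\pi_1$ does not read. These number at most $2(M+1)hN=O(\delta N)$. ∎

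**Theorem 2.** Fix $0<\varepsilon<1$. In every finite model with independent priors and atomless scores, and for every $N$, Algorithm 2 uses at most $(1+\varepsilon)N$ samples and has

$$
\mathrm{PCS}\ge\mathrm{PCS}^*(N)-\varepsilon.
$$

Its running time is polynomial in $k$, $N$ and the size of the input tables.

*Proof.* Let $N\ge N_0$, and take the scale of Lemma 3. After the opening, start a virtual run of $\pi_2$ from the real configuration. Denote the virtual configuration by $c$ and the real one by $\tilde c$.

The virtual run issues commands to the real system. Its blocks and its selection are copied by promotion number. For an epoch, it first draws its draft, and issues the draft's record $\xi$, rounded toward zero to $e_r\mathbb Z^{D_r}$, as the target.

We compare two joint processes. In process I, each signal is drawn from its law in the real system. In process II, it is drawn from its law in the virtual run. In both, the two sides are then updated independently, conditionally on that signal.

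In process II, the virtual side has exactly the law of $\pi_2$. In process I, the real side is driven by a controller that uses only the opening configuration, the signals and private random numbers. Given the opening configuration, this controller is a mixture of plans.

*Failures.* A side fails if it violates a conclusion of Lemma 2 or receives a signal of conditional probability zero. The virtual side also fails if it gives up, or if a draft violates (15) or $\|\xi\|_\infty\le M$. The real side also fails if the conclusion of Lemma 4(c) is violated. Stop both processes at the first failure.

*Invariant.* Before a failure, corresponding promoted actions have equal types, and with $r$ epochs remaining,

$$
|U(c)-U(\tilde c)|\le e_r\qquad(U\in\mathcal U_r).\tag{16}
$$

This holds initially, and blocks preserve it. In an epoch, Lemma 4(b) and the rounding of the target show that the chosen expected record $y$ satisfies

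$$
\Delta(y,\xi)\le5e_r.\tag{17}
$$

In particular $y_0\le1$. The new real statistics are within $6e_r$ of those of the draft. The new virtual statistics are within $\kappa\le e_r$ of them. This proves (16) at the next stage, since $7e_r=e_{r-1}$.

*Distance between the processes.* Consider independent firings whose probabilities sum to $H_\tau$ for type $\tau$ and to $H\le1$ overall. The signal $\tau$ has probability between $H_\tau(1-H)$ and $H_\tau$. So the signal law is within $H^2$ in TV of the law giving mass $H_\tau$ to $\tau$ and $1-H$ to "none".

By (17), the real and virtual vectors $(H_\tau)$ differ by at most $\delta/R\le h$ in $\ell_1$ norm. The two signal laws of an epoch therefore differ by at most $13h^2+\delta/R$. For a block, equality of types bounds the difference by $h$. The stopped processes thus differ in TV by at most

$$
13Rh^2+\delta+Th=O(\delta).\tag{18}
$$

*Probability of failure.* In process I, a real failure has probability $O(\delta)$ by Lemmas 2 and 4(c) and by (10).

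In process II, a draft actually happens with conditional probability at least $1-2h\ge1/2$. So it violates (15) with at most twice the probability in Lemma 4(a). Likewise, the first draft with $\|\xi\|_\infty>M$ leads to $g(c)>M$ with conditional probability at least $1/2$. By Lemmas 2 and 5 and by (10), a virtual failure has probability $O(\delta)$ in process II. By (18), failure of either kind has probability $O(\delta)$ in both processes.

*Value and budget.* Suppose no failure occurs. If the virtual selection is unpromoted, it wins with conditional probability at most $\alpha$. Otherwise compare (7) on the two sides.

The joint level laws of the promoted actions differ by at most $Mh\le\delta$. By (16) and Lemma 2(3), the sums of $q_l$ over unpromoted actions differ by at most $3\delta$ for each $l$. By (12), the corresponding products differ by $O(\delta)$. Hence the two winning probabilities differ by $O(\delta)$.

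Together with (18) and Lemma 5, this shows that process I wins without failure with probability at least $\mathrm{PCS}^*(N)-O(\delta)$. On that event, each real epoch makes at most $(\xi_0+6e_r)N$ moves. Lemmas 2 and 5 then bound the total number of samples by $(1+O(\delta))N$, so the cutoff is not reached.

The best plan for each opening configuration does at least as well as this mixture. By Hoeffding's inequality, a number of Monte Carlo runs depending only on $\delta$ loses $O(\delta)$ in the choice of plan and scale. This proves the PCS bound.

*Running time.* The transitions of moves and blocks, the types and the statistics are computed by backward recursion on single-action tables. An epoch requires one linear program in the occupation measures of the stopping rules. The numbers of scales, plans and runs depend only on $\delta$. For $N<N_0$, the exhaustive search has bounded depth and is also polynomial. ∎

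We now remove the extra budget in two standard models.

- **Gaussian model.** Samples are $\mathcal N(\vartheta_i,\Sigma_i)$ in dimension $d=m+1$, with known $\Sigma_i\succ0$. The prior is Gaussian with covariance $0\prec\Sigma_i^0\preceq\Sigma_i$. This includes the posterior from a flat prior and at least one pilot sample, as in [1].
- **Dirichlet model.** A sample takes at most $d$ values, and their probabilities have a Dirichlet prior. This allows binary violation signals correlated with the return.

**Theorem 3.** Fix $d$ and $0<\varepsilon<1$. In either model, with independent priors and atomless scores, a policy using at most $N$ samples achieves $\mathrm{PCS}\ge\mathrm{PCS}^*(N)-\varepsilon$. It runs in time polynomial in $k$ and $N$, given input tables consisting of polynomially many integrals of fixed dimension.

*Proof.* Given any $n\ge1$ samples of an action, the mutual information between its parameter and its next sample is at most $d/n$. In the Gaussian model it is at most $\frac d2\ln(1+1/n)$. In the Dirichlet model it is at most the expected chi-square divergence, which is at most $(d-1)/(A+1)$, where $A\ge n$ is the sum of the posterior parameters. By conditional independence, the information in the next $n_1$ samples is at most $n_1d/n$.

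Put $\theta=\delta^8/d$, $n_1=\lfloor\theta N\rfloor$ and $n_0=\lceil\delta^2N\rceil$. We claim that

$$
\mathrm{PCS}^*(N-n_1)\ge\mathrm{PCS}^*(N)-O(\delta).\tag{19}
$$

Assume $n_1\ge1$, and take any policy with budget $N$. Whenever an action reaches age $n_0$, answer its next $n_1$ requests with a fictitious sequence from the posterior predictive law. By Pinsker's inequality, this changes the joint law of those samples and the parameter by at most $\sqrt{n_1d/(2n_0)}\le\delta^3$. At most $\delta^{-2}$ actions are affected, so the PCS falls by at most $\delta$. Now either at most $N-n_1$ real samples are used, or every action receives at most $n_0$ of them.

Next, independently with probability $\delta$, replace each action by a fully simulated copy drawn from its prior. The replaced set is independent of the resulting hybrid instance and its run. It is also independent of the real instance. The best actions of the two instances coincide unless one of them lies in this set. The PCS therefore falls by at most $2\delta$.

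Condition on a run that would use more than $N-n_1$ real samples. The number saved by replacement has mean at least $\delta N/2$ and variance at most $\delta n_0N\le2\delta^3N^2$. By Chebyshev's inequality, it is at least $\delta N/4\ge n_1$ with probability $1-O(\delta)$. Stopping at $N-n_1$ real samples proves (19).

Apply Theorem 2 with budget $N-n_1$ and accuracy $\theta$. It uses at most $\lfloor(1+\theta)(N-n_1)\rfloor\le N$ samples. The Dirichlet model is finite, with at most $(N+1)^d$ beliefs per action. Appendix A reduces the Gaussian model to a finite one at a further loss of $O(\delta)$. ∎

## 4 Analytical results

The following comparisons are calculations. No simulation experiments are reported.

### 4.1 Tasks

In both tasks, returns are Gaussian with unit variance, feasibility is certain, and $k\to\infty$.

**Task 1** is static. The means are $0$, $-1/k$, and $-1$ for the remaining $k-2$ actions. The budget is $N=\lceil k^2\ln k\rceil$.

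**Task 2** is sequential. The means are independent $\mathcal N(0,1)$ variables, and $N=2k$.

### 4.2 Baselines

In Task 1, the rule of [1] reduces to OCBA, and the rate-optimal rule of [6] reduces to that of [4]. Both satisfy $N_b^2=\sum_{i\ne b}N_i^2$. With gaps $\delta_{b,i}$, the first equalizes $N_i\delta_{b,i}^2$ and the second equalizes $\delta_{b,i}^2/(1/N_b+1/N_i)$.

In Task 2, the baseline is any static allocation followed by any selection rule.

### 4.3 Results

In Task 1, both baselines have $N_b\ge N/k$ and $N_i\le N/k^2$ for the actions of mean $-1$, before rounding. Each of their estimates exceeds $0.1$ with probability at least $\Phi(-1.1\sqrt{\ln k+2})=k^{-0.605+o(1)}$. The estimate of the best action tends to zero in probability. So both baselines have $\mathrm{PCS}\to0$.

Giving about $N/3$ samples to each of the first two actions and dividing the rest equally has error $k^{-1/12+o(1)}$. By Theorem 1, Algorithm 1 has $\mathrm{PCS}\to1$.

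In Task 2, sample each action once and retain those whose sample exceeds $\sqrt{\ln k}$. With probability tending to one, the best action is retained and at most $k^{3/4}$ actions remain. Another $\lfloor k^{1/4}\rfloor$ samples each resolve the top gap, which has order $1/\sqrt{\ln k}$ in probability. Thus $\mathrm{PCS}^*(2k)\to1$, and Theorem 3 achieves $1-\varepsilon-o(1)$.

For a static allocation, fix $n$. The best action receives more than $n$ samples with probability at most $2/n$. With probability tending to one, all actions receiving at most $n$ samples have posterior means below $\sqrt{2n\ln k/(n+1)}$. Their posterior variances are at most one, while the largest true mean is $(1+o(1))\sqrt{2\ln k}$. Hence $\limsup\mathrm{PCS}\le2/n$ for every $n$, so $\mathrm{PCS}\to0$.

## 5 Conclusion

For independent actions at one state, the allocation problem behind Theorem 1 of [1] can be solved to any fixed relative accuracy in its exact error probability, at every budget. In the Bayesian models above, the optimum over all sequential policies can also be approached in polynomial time.

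The sequential guarantee is additive and averaged over the prior, and its dependence on $\varepsilon$ involves iterated exponentials. We do not obtain a practical dependence on $\varepsilon$, a relative guarantee for the sequential error, or a treatment of estimates that share data across actions or states.

## Appendix A Discretization of Gaussian samples

After an affine change for each action, samples are $\mathcal N(\vartheta,I_d)$ and the prior is centered with covariance at most $I_d$. Put $\iota=\delta/(kN)$, $D=\lceil d/\iota\rceil$ and $\nu=\lceil dD/\iota\rceil$. Divide $[-2D,2D]^d$ into cubes of side $1/\nu$.

Keep the priors and scores, but replace the sampling law as follows. Choose a cube center $y$ with probability proportional to $\exp(-\|y-\vartheta\|^2/2)$, and return a uniform point of that cube. The sum of the centers is sufficient and takes at most $(4D\nu N)^d$ values at each age. For fixed $d$ and $\delta$, this is a finite model of polynomial size.

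By Chebyshev's inequality, $\|\vartheta\|_\infty\le D$ with probability at least $1-\iota$. For such $\vartheta$, the Gaussian mass outside the cubes is at most $\iota$, and its log density varies by at most $3dD/\nu\le3\iota$ within a cube. The two sampling laws therefore differ by $O(\iota)$ in TV. Consequently, the PCS of every policy with at most $N$ samples differs between the two models by $O((k+N)\iota)=O(\delta)$.
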